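# A Short Proof of the Cost Guarantees of Compressive Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Loukas and Vandergheynst showed that clustering a graph from filtered random signals gives nearly the same $k$-means cost as spectral clustering. Their argument rests on a sharp estimate for the extreme singular values of a Gaussian matrix. We show that a variance computation and Gaussian concentration suffice. This gives a proof of their central theorem in a few lines, with a smaller error term. The same two ingredients handle dynamic graphs and determine the optimal constant in the cost of reusing old signals, which corrects the original dynamic statement.

## 1. Introduction

Spectral clustering (SC) partitions a graph by running $k$-means on the first $k$ eigenvectors of its Laplacian. Since eigenvectors are expensive, many approximations have been proposed (Tremblay & Loukas, 2019). One of them, compressive spectral clustering (CSC), uses $d$ low-pass filtered random signals instead (Tremblay et al., 2016).

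The central theorem of Martin et al. (2017, Thm. 3.1) states that the costs of CSC and SC differ by at most $2\sqrt{k/d}\,(\sqrt k+c)$ with probability at least $1-e^{-c^2/2}$. Its proof has three stages. It compares the two costs in the manner of Boutsidis et al. (2015), aligns the two feature matrices through a singular value decomposition, and invokes a bound on extreme Gaussian singular values (Davidson & Szarek, 2001; Vershynin, 2010, Cor. 5.35).

The shortest alternative we know is the subspace-embedding argument for projection-cost-preserving sketches (Cohen et al., 2015; Musco & Musco, 2020). It avoids the alignment, but it needs the same singular value bound to reach these constants. That bound carries the difficulty in both arguments, as it combines Gordon's comparison theorem for Gaussian processes with Gaussian concentration.

Our observation is that singular values need not be controlled at all. The CSC cost lies below a Lipschitz function of the random signals, and the mean of this function is bounded by adding up $k^2$ variances. Our contributions are the following.

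*1. In Section 3 we prove the central theorem at full strength.* The proof uses no alignment, comparison theorem, net or union bound. It lowers the error term to $(\sqrt{k(k+1)}+2c)/\sqrt d$.

*2. In Section 4 we treat dynamic graphs with the same tools.* Reusing a fraction $p$ of the signals of a graph at spectral distance $\gamma$ adds at most $\sqrt2\,p\gamma$ to the original static bound, with no loss in probability. Martin et al. (2017, Thm. 4.1) state the term $(1+\delta)p\gamma$ for $0<\delta\le1$. Our result implies theirs for every $\delta\ge\sqrt2-1$.

*3. In Section 5 we show that $\sqrt2$ is optimal.* An example on four nodes disproves the original dynamic statement for every $\delta<\sqrt2-1$.

Statements and numbering from Martin et al. refer to their arXiv version of June 2017.

## 2. Background

We first recall the two clustering methods and the concentration inequality that we use. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius (or Euclidean) norm and inner product, and $\|\cdot\|_2$ is the operator norm.

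### 2.1. Spectral clustering (SC)

Let $L$ be the combinatorial or normalized Laplacian of a weighted undirected graph on $n$ nodes, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. The columns of $\Phi\in\mathbb R^{n\times k}$ are orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$.

We identify a partition of the nodes into $k$ nonempty clusters with the orthogonal projector $P$ onto the vectors that are constant on each cluster. Thus $P=XX^\top$ for the normalized indicator matrix $X$, and $P$ has rank $k$. Let $\mathcal P$ be the finite set of these projectors. Given a feature matrix $Y$ with $n$ rows, $k$-means returns
$$
P_Y\in\operatorname*{arg\,min}_{P\in\mathcal P}\|(I-P)Y\|=\operatorname*{arg\,max}_{P\in\mathcal P}\,\langle P,YY^\top\rangle, \tag{1}
$$
with ties broken arbitrarily. Every partition is evaluated on the spectral features:
$$
C(P)=\|(I-P)\Phi\|\le\sqrt k,\qquad C_Y=C(P_Y).
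$$
The *SC cost* is $C_\Phi=\min_P C(P)$, so $C_\Phi\le C_Y$ holds for every $Y$. Only upper bounds require proof.

### 2.2. Compressive spectral clustering (CSC)

Let $H=\Phi\Phi^\top$ be the ideal low-pass filter, and let $R\in\mathbb R^{n\times d}$ have independent $N(0,1/d)$ entries. CSC uses the features $\Psi=HR$, and the *CSC cost* is $C_\Psi$. As in the theorems of Martin et al., the filter is exact and $k$-means is solved on all nodes.

### 2.3. Gaussian concentration

**Lemma 2.1** (Tsirelson et al., 1976). *Let $Z$ have independent $N(0,1/d)$ entries, and let $f$ be $\ell$-Lipschitz for $\|\cdot\|$, with $\ell>0$. For every $c\ge0$,*
$$
\Pr\big[f(Z)\ge \mathbb E f(Z)+\ell c/\sqrt d\,\big]\le e^{-c^2/2}.
$$

The appendix recalls a short proof of this textbook inequality.

## 3. The approximation quality of static CSC

The main result follows. Its rightmost bound is that of Martin et al. (2017, Thm. 3.1).

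**Theorem 3.1.** *For every $d\ge1$ and $c\ge0$, with probability at least $1-e^{-c^2/2}$,*
$$
C_\Phi\le C_\Psi\le C_\Phi+\frac{\sqrt{k(k+1)}+2c}{\sqrt d}\le C_\Phi+2\sqrt{\frac kd}\,(\sqrt k+c).
$$

### 3.1. Proof of the cost bound

*Proof.* Write $\Psi=\Phi G$, where $G=\Phi^\top R\in\mathbb R^{k\times d}$ has independent $N(0,1/d)$ entries. Put $A_P=(I-P)\Phi$, so that $\|A_P\|_2\le1$, and define
$$
f(G)=\|A_{P_\Phi}G\|+\max_{P\in\mathcal P}\big(\|A_P\|-\|A_PG\|\big).
$$
Each of the two terms is 1-Lipschitz in $G$. Since $P_\Psi$ minimizes $\|A_PG\|$, choosing $P=P_\Psi$ in the maximum gives $C_\Psi\le f(G)$.

The first term has mean square $C_\Phi^2$, hence mean at most $C_\Phi$. The second term is at most $\|I-GG^\top\|$. Indeed, whenever $A=A_P$ satisfies $\|A\|>\|AG\|$, Cauchy–Schwarz and $\|A\|_2\le1$ give
$$
\|A\|\big(\|A\|-\|AG\|\big)\le\|A\|^2-\|AG\|^2=\langle A,\,A(I-GG^\top)\rangle\le\|A\|\,\|I-GG^\top\|. \tag{2}
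$$
The entries of $I-GG^\top$ are centered, with variance $2/d$ on the diagonal and $1/d$ elsewhere. These variances sum to $k(k+1)/d$, so
$$
\mathbb E f(G)\le C_\Phi+\sqrt{k(k+1)/d}.
$$
Lemma 2.1 with $\ell=2$ finishes the proof. ∎

### 3.2. Relation to earlier arguments

For comparison, the subspace-embedding argument runs as follows (cf. Musco & Musco, 2020, Claims 1 and 3). If $d\ge k$ and all singular values of $G$ lie in $[1-\eta,1+\eta]$, then $(1-\eta)C_\Psi\le(1+\eta)C_\Phi$, whence $C_\Psi-C_\Phi\le2\eta\sqrt k$. The Davidson–Szarek theorem supplies $\eta=(\sqrt k+c)/\sqrt d$.

Since both ends of the spectrum must be controlled, this gives probability $1-2e^{-c^2/2}$, which is weaker than the stated guarantee. The same issue affects Cor. 3.2 of Martin et al., where $|\sigma_i(G)-1|$ is bounded from an upper estimate on $\sigma_i(G)$ alone. Our proof involves a single deviation event, so the factor 2 does not arise.

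The individual devices are familiar. Bounding an excess cost by a uniform deviation is standard in empirical risk minimization. Frobenius estimates like (2) come from approximate matrix multiplication (Sarlós, 2006), and sketching proofs apply them to the small singular directions of the data (Musco & Musco, 2020, Claim 4). The point here is that such an estimate suffices for all of $\Phi$.

We make no claim of optimality in $d$. Longer arguments give multiplicative guarantees, with unspecified constants, for $d$ logarithmic in $k$ (Makarychev et al., 2019).

## 4. Compressive clustering of dynamic graphs

We now consider two consecutive graphs on the same nodes, both independent of the random signals. Their Laplacians, eigenvalues and filters carry the indices $t-1$ and $t$.

**Definition 4.1** (Martin et al., 2017). The two graphs are

- *$(\rho,k)$-spectrally similar* if $\|H_t-H_{t-1}\|\le\rho$;
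- *$\rho$-edge similar* if $\|L_t-L_{t-1}\|\le\rho$.

### 4.1. Algorithm

Fix $p\in[0,1]$ with $pd$ an integer, and split $R=(R_1\;\;R_2)$ after its first $pd$ columns. The dynamic CSC algorithm of Martin et al. runs $k$-means on
$$
\Theta=(H_{t-1}R_1\;\;\;H_tR_2),
$$
whose first block is kept from the previous step. Costs refer to the current graph, so $\Phi=\Phi_t$ from now on.

### 4.2. Analysis of dynamic CSC

By (1), $k$-means sees only $\Theta\Theta^\top$. The mean of this matrix is $H_t+p(H_{t-1}-H_t)$, which explains why the price of reuse is linear in $p$.

**Theorem 4.1.** *Suppose that $\|H_t-H_{t-1}\|\le\gamma$. For every $c\ge0$, with probability at least $1-e^{-c^2/2}$,*
$$
C_\Phi\le C_\Theta\le C_\Phi+2\sqrt{\frac kd}\,(\sqrt k+c)+\sqrt2\,p\gamma .
$$
*In particular, one may take*

- *$\gamma=\rho$ for $(\rho,k)$-spectrally similar graphs;*
- *$\gamma=\sqrt2\rho/\alpha$ for $\rho$-edge similar graphs, provided $0<\alpha\le\lambda_{k+1}^{t-1}-\lambda_k^t$.*

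The second case includes the original choice $\alpha=\min\{\lambda_k^t,\lambda_{k+1}^{t-1}-\lambda_k^t\}>0$.

Following Bach and Jordan (2003), we view the cost as a distance between projectors.

**Lemma 4.1.** *For orthogonal projectors $P,Q$ of rank $k$, the distance $\Delta(P,Q)=\|P-Q\|/\sqrt2$ satisfies*
$$
\Delta(P,Q)^2=k-\langle P,Q\rangle=\|(I-P)Q\|^2,\qquad \|P-Q\|_2\le\Delta(P,Q).
$$
*In particular, $C(P)=\Delta(P,H_t)$.*

*Proof.* The identities follow by expanding the squares. For any vector $x$, the two terms of $(P-Q)x=P(I-Q)x-(I-P)Qx$ are orthogonal. Their norms are at most $\Delta(P,Q)\|(I-Q)x\|$ and $\Delta(P,Q)\|Qx\|$. Squaring and adding gives the inequality. ∎

*Proof of Theorem 4.1.* Put $\varepsilon=2\sqrt{k/d}\,(\sqrt k+c)$, and call $P\in\mathcal P$ *bad* if $C(P)>C_\Phi+\varepsilon+\sqrt2\,p\gamma$. We may assume that a bad partition exists. Then $k\ge2$, and $\varepsilon<\sqrt k$ forces $d>4$.

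*Step 1. A Lipschitz function.* For bad $P$, let $D_P=(P-P_\Phi)/\Delta(P,P_\Phi)$. Then $\|D_P\|=\sqrt2$, and $\|D_P\|_2\le1$ by Lemma 4.1. Define
$$
g(Y)=\max_{P\text{ bad}}\frac{\langle D_P,YY^\top\rangle}{\|Y\|},\qquad g(0)=0 .
$$
If $P_\Theta$ is bad, then $g(\Theta)\ge0$ by (1).

Each quotient extends continuously to $0$. At $Y\neq0$ its gradient is $2D_PV-\beta V$, where $V=Y/\|Y\|$ and $\beta=\langle D_PV,V\rangle$. This gradient has squared norm $4\|D_PV\|^2-3\beta^2\le4$. Since $R\mapsto\Theta$ is 1-Lipschitz, $g(\Theta)$ is a 2-Lipschitz function of $R$.

*Step 2. Its mean.* For bad $P$, Lemma 4.1 and the triangle inequality $\Delta(P,P_\Phi)\le C(P)+C_\Phi$ give
$$
-\langle D_P,H_t\rangle=\frac{C(P)^2-C_\Phi^2}{\Delta(P,P_\Phi)}\ge C(P)-C_\Phi>\varepsilon+\sqrt2\,p\gamma .
$$
Write $\Theta\Theta^\top=H_t+p(H_{t-1}-H_t)+S$, so that $\mathbb ES=0$. Applying Cauchy–Schwarz to the last two summands yields
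$$
g(\Theta)\le\frac{\sqrt2\,\|S\|-\varepsilon}{\|\Theta\|}. \tag{3}
$$

The columns $z$ of $\sqrt d\,\Theta$ are independent, and each is a standard Gaussian vector in a $k$-dimensional subspace. Each has $\mathbb E\|zz^\top-\mathbb Ezz^\top\|^2=\mathbb E\|z\|^4-k=k(k+1)$, and $d\|\Theta\|^2$ has the law $\chi^2_{kd}$. Therefore
$$
\mathbb E\|S\|^2=\frac{k(k+1)}d,\qquad \mathbb E\|\Theta\|^{-2}=\frac d{kd-2},\qquad \mathbb E\|\Theta\|^{-1}\ge\frac1{\sqrt k},
$$
the last by Jensen's inequality. Taking expectations in (3) and using Cauchy–Schwarz,
$$
\mathbb E g(\Theta)\le\sqrt{\frac{2k(k+1)}{kd-2}}-\frac{2(\sqrt k+c)}{\sqrt d}\le-\frac{2c}{\sqrt d}.
$$
The last inequality is equivalent to $(k-1)d\ge4$, which holds. Lemma 2.1 now gives $\Pr[g(\Theta)\ge0]\le e^{-c^2/2}$, as required.

The spectrally similar case is immediate, and the edge similar case follows from the next lemma. ∎

**Lemma 4.2** (Davis & Kahan, 1970). *If $0<\alpha\le\lambda^{t-1}_{k+1}-\lambda^t_k$, then $\|H_t-H_{t-1}\|\le\sqrt2\,\|L_t-L_{t-1}\|/\alpha$.*

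*Proof.* Let $(u_i)$ and $(v_j)$ be the orthonormal eigenbases of $L_t$ and $L_{t-1}$. We have $v_j^\top(L_{t-1}-L_t)u_i=(\lambda_j^{t-1}-\lambda_i^t)\,v_j^\top u_i$. Summing squares over $i\le k<j$ and using Lemma 4.1,
$$
\|L_t-L_{t-1}\|^2\ge\alpha^2\|(I-H_{t-1})H_t\|^2=\tfrac12\alpha^2\|H_t-H_{t-1}\|^2. \qquad ∎
$$

## 5. Tightness of the dynamic bound

Theorem 4.1 of Martin et al. has $(1+\delta)p\gamma$ in place of $\sqrt2\,p\gamma$, for $p\le1/2$ and $0<\delta\le1$, with failure probability at most
$$
e^{-c^2/2}+n^2\exp\!\big(-dp(\delta^2/4-\delta^3/6)\big). \tag{4}
$$
For $\delta\ge\sqrt2-1$, this follows from our Theorem 4.1, and the second term of (4) is unnecessary.

The original proof bounds a *squared* norm by $(1+\delta)p\gamma^2$, and that norm enters the cost with a factor 2. Its steps therefore lead to the term $2\sqrt{(1+\delta)p}\,\gamma$, which our theorem improves for every $\delta$. The stated term cannot be recovered for small $\delta$, as we now show.

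**Proposition 5.1.** *There are two weighted graphs on four nodes such that, for the combinatorial Laplacian, $k=2$, $p=1/2$ and either notion of similarity, $\gamma=\sqrt2$ and*
$$
\Pr\big[C_\Theta-C_\Phi=\sqrt2\,p\gamma\big]\longrightarrow\tfrac12
$$
*as $d\to\infty$ through even integers. Consequently, the original dynamic statement is false for every $0<\delta<\sqrt2-1$.*

*Proof.* Consider the orthonormal basis
$$
h_0=\tfrac12(1,1,1,1),\quad h_1=\tfrac12(1,1,-1,-1),\quad h_2=\tfrac12(1,-1,1,-1),\quad h_3=\tfrac12(1,-1,-1,1).
$$
The three balanced partitions are $P_i=h_0h_0^\top+h_ih_i^\top$ for $i=1,2,3$. The four others have the form $h_0h_0^\top+vv^\top$ with $v=(\pm h_1\pm h_2\pm h_3)/\sqrt3$.

Give weight $w_i$ to the two edges inside the clusters of $P_i$. The Laplacian then has eigenvalue $0$ on $h_0$ and $2\sum_{j\ne i}w_j$ on $h_i$. We choose the following weights.

| Time | $(w_1,w_2,w_3)$ | Eigenvalues on $h_0,h_1,h_2,h_3$ | Filter |
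|---|---|---|---|
| $t$ | $(5,3,1)$ | $0,\ 8,\ 12,\ 16$ | $H_t=P_1$ |
| $t-1$ | $(3,5,3)$ | $0,\ 16,\ 12,\ 16$ | $H_{t-1}=P_2$ |

Here $\|H_t-H_{t-1}\|=\sqrt2$, $\|L_t-L_{t-1}\|=8$ and $\alpha=\min\{8,16-8\}=8$, so both notions of similarity give $\gamma=\sqrt2$. Moreover, $C_\Phi=C(P_1)=0$ and $C(P_2)=1=\sqrt2\,p\gamma$.

As $d\to\infty$, the matrix $\Theta\Theta^\top$ converges in probability to $(P_1+P_2)/2$. The inner product of this limit with a partition is $3/2$ for $P_1$ and $P_2$, $1$ for $P_3$, and $4/3$ for the rest. By (1), $P_\Theta\in\{P_1,P_2\}$ with probability tending to one. The choice between the two is decided by the sign of
$$
\langle P_2-P_1,\Theta\Theta^\top\rangle=\|h_2^\top R_1\|^2-\|h_1^\top R_2\|^2 .
$$
This is a difference of independent, identically distributed continuous variables, so it is positive with probability $1/2$. The first claim follows.

Now fix $0<\delta<\sqrt2-1$ and $c=2$. The original upper bound on $C_\Theta$ tends to $(1+\delta)/\sqrt2<1$, so it fails with probability tending to $1/2$. But (4) tends to $e^{-2}<1/2$. ∎

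## 6. Conclusion and Future Work

The cost guarantee of CSC follows from the variance of a Gram matrix and one application of Gaussian concentration. The same ingredients give the dynamic guarantee with the optimal constant $\sqrt2$.

Two directions remain. One is to carry these proofs over to polynomial filters and subsampled $k$-means. The other is to find a comparably short argument, with explicit constants, when $d$ is only logarithmic in $k$.

## Appendix. Proof of Lemma 2.1

We recall the covariance argument of Bobkov et al. (2001). After rescaling and centering, it suffices to show that
$$
m(s):=\mathbb Ee^{sf(x)}\le e^{s^2/2}\qquad(s\ge0)
$$
when $x$ is a standard Gaussian vector and $f$ is 1-Lipschitz with $\mathbb Ef(x)=0$. Markov's inequality with $s=c$ then gives the lemma. By mollification, we may assume that $f$ is smooth.

Let $y$ be an independent copy of $x$. The vectors $x_\theta=x\cos\theta+y\sin\theta$ and $y_\theta=-x\sin\theta+y\cos\theta$ are independent standard Gaussians, and $x=x_\theta\cos\theta-y_\theta\sin\theta$. Set $F(\theta)=\mathbb E[f(x)e^{sf(x_\theta)}]$. Differentiating and then integrating by parts in $y_\theta$,
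$$
\begin{aligned}
F'(\theta)&=s\,\mathbb E\big[f(x)\langle y_\theta,\nabla f(x_\theta)\rangle e^{sf(x_\theta)}\big]\\
&=-s\sin\theta\;\mathbb E\big[\langle\nabla f(x),\nabla f(x_\theta)\rangle e^{sf(x_\theta)}\big]\ge-s\,m(s)\sin\theta .
\end{aligned}
$$
Since $F(0)=m'(s)$ and $F(\pi/2)=0$, integration over $\theta$ gives $m'(s)\le s\,m(s)$. With $m(0)=1$, this yields $m(s)\le e^{s^2/2}$. ∎
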